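# A √n Threshold for Learning Observable Circuits with Restriction Access, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Goldwasser and Vaikuntanathan used multilinear maps to show that circuits can be hard to learn even when the learner may request the target restricted to any subcube. Their oracle "simplifies" a circuit by issuing a constrained key for a pseudorandom function. We ask how much hardness remains when the oracle merely propagates constants. All our results are for the uniform distribution.

We first prove lower bounds from one-way functions. Learning is hard from chosen subcubes of dimension $o(\sqrt n/\log^{3/2}n)$, and from random restrictions that leave any $o(1)$ fraction of the variables free. The hard circuits are *observable*: flipping any one gate changes the output on an inverse-polynomial fraction of inputs.

We then show how far such bounds can go. Observable circuits of polynomial size and any depth are learnable in polynomial time from chosen subcubes of dimension $O(\sqrt n\log^{3/2}n)$. For these circuits our first bound is therefore tight up to a polylogarithmic factor. From subcubes that fix $n^{1-\kappa}$ variables, for any constant $0<\kappa<1$, all polynomial-size circuits are learnable in polynomial time. Both learners query an exponentially small fraction of the domain.

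## 1 Introduction

Pseudorandom functions (PRFs) show that input-output access does not suffice for learning circuits [Val84, GGM86]. Dvir, Rao, Wigderson and Yehudayoff [DRWY12] proposed a stronger form of access. Some variables are fixed, the target device is simplified, and the learner sees what is left. They learned decision trees and DNF formulas from random restrictions of this kind.

Cohen, Goldwasser and Vaikuntanathan [CGV15] let the learner choose the restrictions, provided that they leave a noticeable part of the domain uncovered. Some such condition is needed, since circuits for a covering family of subcubes can simply be combined (see also [Gol]). Using the constrained PRFs of Boneh and Waters [BW13], they proved hardness for intervals from one-way functions, and for subcubes from a subexponential multilinear assumption.

These lower bounds hold for a specially designed simplification rule, which recovers the PRF key and derives a constrained key from it. The authors note that this may appear artificial, and they ask for positive results that do not depend on the representation. This suggests two questions:

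- *Is learning hard under the ordinary rule, which propagates constants and discards disconnected gates?*
- *If so, how many variables must be left free before the hardness disappears?*

### 1.1 Our Results: Lower Bounds

A circuit is *$\beta$-observable* if, for every gate, flipping that gate changes the output on at least a $\beta$ fraction of inputs. This limits redundancy in the circuit, but does not limit the function computed. With one dummy variable, any circuit can be made $1/2$-observable at a constant-factor cost in size (Section 3.1).

**Theorem 1.1** (Chosen subcubes). *Assume one-way functions exist, and let $d=o(\sqrt n/\log^{3/2}n)$. Under constant propagation, $1/4$-observable polynomial-size circuits are hard to learn, even weakly, from chosen subcubes of dimension at most $d$.*

The hard circuit contains several copies of a PRF, each behind a flag. On a small subcube, each copy either has all its inputs determined or has its flag switched off. In both cases the simplifier erases the copy, together with the key.

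**Theorem 1.2** (Random restrictions). *Assume one-way functions exist, and let $\mu=o(1)$. Under constant propagation, $1/(2n)$-observable polynomial-size circuits are hard to learn, even weakly, from random restrictions that leave each variable free with probability $\mu$.*

Under the decisional Diffie–Hellman (DDH) assumption, both theorems hold for $NC^1$ circuits.

### 1.2 Our Results: Limits on Lower Bounds

**The threshold.** Slightly above dimension $\sqrt n$, no cryptographic assumption can yield the conclusion of Theorem 1.1.

**Theorem 1.3** (Observable circuits). *Under constant propagation, polynomial-size circuits with inverse-polynomial observability are learnable in polynomial time, to inverse-polynomial error, from chosen subcubes of dimension $O(\sqrt n\log^{3/2}n)$.*

The difficulty is that each reply is a fragment whose gates carry no names. Our learner proposes candidates for the next gate. It uses algorithmic concentration of measure [EMM20] to find points that distinguish all the candidates and lie close to one random input. Any logarithmic number of these points fit in one query. This suffices to recover the values of the exposed gates on all the points, and so to discard all but a few candidates.

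Approximation errors could multiply with depth. We prevent this by recording them in an explicit set, from which no later point is chosen.

Theorems 1.2 and 1.3 also separate the two access models, assuming one-way functions. For observable circuits, $\tilde O(\sqrt n)$ chosen free variables suffice, while $o(n)$ random ones do not.

**General circuits and rules.** For large subcubes, we need neither observability nor the exact form of the rule. Call a rule *transparent* if it preserves, up to negation, the function of every node that reaches the output along a path of nonconstant nodes. Such a rule may otherwise rewire the circuit and add arbitrary gates.

**Theorem 1.4** (General circuits). *Fix $0<\kappa<1$. Under every transparent rule with polynomial-size replies, all polynomial-size circuits are learnable in polynomial time, to inverse-polynomial error, from non-adaptively chosen subcubes that fix $\lfloor n^{1-\kappa}\rfloor$ variables.*

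Hence the subcube lower bound of [CGV15, Corollary 4.2] cannot hold for constant propagation, or for any other transparent rule. To our knowledge, no polynomial-time learner for general circuits was previously known in their model.

**Open Questions.** We locate the threshold only for observable circuits. For arbitrary circuits, the range between Theorems 1.1 and 1.4 is not settled here. Also, the proof of Theorem 1.3 counts gates, so it does not cover rules that merge duplicates.

**Organization.** Section 2 defines the model. Section 3 constructs the hard circuits, and Section 4 gives the learning algorithms. These last two sections are independent.

## 2 Restriction Access with Constant Propagation

The *nodes* of a circuit are its variables, constants and gates. Each gate applies a binary operation that depends on both arguments. Negations are absorbed into these operations or placed on the output wire. The *size* is the number of gates.

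A *subcube* $S\subseteq\{0,1\}^n$ fixes some variables, and its *dimension* is the number left free. We write $\mathrm{span}(X)$ for the smallest subcube containing $X$. Measure always means uniform measure. Parameters such as $d(n)$ and $\mu(n)$ are assumed to be efficiently computable.

**Definition 2.1** (Constant propagation). *On a subcube $S$, constants and fixed variables are* forced. *A gate is forced if its forced inputs determine its value. A node is* live *if it has a path to the output on which all nodes, itself included, are unforced. A live gate is* retained *if neither of its inputs is forced. Let $\mathrm{Ret}(S)$ be the set of retained gates.*

*Every other live gate copies or negates its unforced input, and is bypassed. The* reply *on $S$ is the resulting circuit on $\mathrm{Ret}(S)$ and the free variables, or a constant if the output is forced.*

Gates in a reply have no names. Our algorithms allow them to be listed in any order. Our lower bounds hold when the original order is kept, and hence also when it is randomly shuffled.

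A learner knows $n$ and a size bound, receives replies, and outputs a circuit $h$. Its *error* is $\Pr_x[h(x)\ne f(x)]$. Chosen subcubes give the $\mathrm{MQ_{RA}}$ model of [CGV15]. Random restrictions, with uniform values for the fixed variables, give the uniform-distribution case of [DRWY12].

A class is *hard to learn* if there is no polynomial $p$ and polynomial-time learner that, for all large $n$ and all targets, achieves error at most $1/2-1/p(n)$ with probability at least $1/p(n)$.

**Definition 2.2** (Observability). *A gate is* pivotal *at $x$ if flipping its value on input $x$, and re-evaluating the later gates, changes the output. A circuit is $\beta$-observable if each gate is pivotal with probability at least $\beta$.*

### 2.1 Two Properties of the Rule

**Lemma 2.1.** *If a gate $g$ is pivotal at some $x\in S$ and is unforced on $S$, then it is live on $S$.*

*Proof.* Evaluate the circuit at $x$ with and without flipping $g$. By induction, both evaluations give every forced node its forced value. So the nodes on which they differ are unforced. Since the outputs differ, these nodes contain a path from $g$ to the output. ∎

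**Lemma 2.2.** *If $S\subseteq S'$, then $\mathrm{Ret}(S)\subseteq\mathrm{Ret}(S')$. Given $S$ and the reply on $S'$, one can efficiently determine which gates of that reply belong to $\mathrm{Ret}(S)$.*

*Proof.* Nodes unforced on $S$ are unforced on $S'$, which gives the inclusion.

For the second claim, run constant propagation for $S$ on the reply. A gate bypassed on $S'$ is forced on $S$ exactly when its remaining input is. By induction, each node of the reply is therefore forced exactly when it is forced in the original circuit. For the same reason, unforced paths to the output in the two circuits correspond by inserting or deleting bypassed gates. So the same gates are retained. ∎

## 3 Constructions of Hard Circuits

We first reduce hardness to a combinatorial object, and then construct that object twice.

### 3.1 A General Hardness Lemma

A *flag system* is an efficiently constructible circuit on $x_1,\dots,x_{n-1}$ that computes polynomially many pairs $(\mathsf{flag}_j,\mathsf{cell}_j)$, each consisting of a bit and a string. It is *$\beta$-good* if:

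1. On every input, some flag equals 1.
2. Each flag equals 1 with probability at least $\beta$.
3. The quantity $\max_{j,c}\Pr[\mathsf{flag}_j=1\text{ and }\mathsf{cell}_j=c]$ is negligible.

A subcube is *safe* if, for every $j$, it either forces $\mathsf{flag}_j$ to 0 or forces all bits of $\mathsf{cell}_j$.

**Lemma 3.1.** *Assume one-way functions exist. Every $\beta$-good flag system yields a family of $(\beta/2)$-observable polynomial-size circuits that is hard to learn from safe subcubes. Under DDH, the family is in $NC^1$ if the flag system is.*

*Proof.* Let $F_K$ be a one-bit PRF [GGM86, HILL99], evaluated by a fixed circuit that receives $K$ as constants.

**Construction.** Using a separate copy of the PRF circuit for each $j$, compute
$$f_K(x)=\bigoplus_j\Big(\mathsf{flag}_j(x)\wedge F_K\big(j,\mathsf{cell}_j(x)\big)\Big).$$

To *guard* a set $G$ of gates at a wire $w$, give each $g\in G$ a twin $g'$ with the same inputs and operation. Then replace $w$ by
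$$w\oplus(x_n\wedge\mathsf{alarm}),\qquad \mathsf{alarm}=\bigvee_{g\in G}(g\oplus g').$$
The alarm is identically 0, so the function is unchanged.

Guard each PRF copy at its own output, before the AND with its flag. Guard the flag system at the final output. With balanced trees this adds logarithmic depth, so the $NC^1$ claim follows by using the PRF of [NR04].

**Observability.** Flipping a guarded gate, a twin, or a gate computing an alarm raises that alarm and no other. The guarded wire is then wrong for exactly one value of $x_n$. Flipping either of the last two gates of a guard always changes the guarded wire.

A change in the output of copy $j$ reaches the final output whenever $\mathsf{flag}_j=1$. The AND and XOR gates that combine the copies are always pivotal. Hence every gate is pivotal with probability at least $\beta/2$.

**Security.** Consider a safe subcube. If $\mathsf{cell}_j$ is forced, then so is every gate of copy $j$, including its guard. Otherwise the only wire leaving the copy enters a gate forced to 0. So no gate of any copy is live.

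The status of all remaining nodes depends on $K$ only through the bits $F_K(j,\mathsf{cell}_j)$ for the forced cells. The reply can therefore be computed with oracle access to $F_K$.

Suppose a learner achieves error at most $1/2-1/p$ with probability $1/p$. A distinguisher runs it, using its own oracle in place of $F_K$. It then labels $np^2$ fresh random points by the formula for $f_K$, and accepts if the hypothesis is right on a $1/2+1/(2p)$ fraction. With a PRF oracle, it accepts with probability at least $1/p-\mathrm{negl}(n)$.

Now let the oracle be random. For each test point, consider the entry $(j,\mathsf{cell}_j)$ of its first flag equal to 1. By condition 3, except with negligible probability, none of these entries is used in the simulation or by another test point. The labels are then uniform bits, independent of each other and of the hypothesis. So the distinguisher accepts with negligible probability, contradicting PRF security. ∎

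### 3.2 Chosen Subcubes

We prove Theorem 1.1 with shifted grids, a standard device in geometric algorithms (for example, [HM85]).

**Construction.** Assume $d\ge1$, and set
$$k=\Big\lfloor\big(\sqrt n/(32d)\big)^{2/3}\Big\rfloor=\omega(\log n),\qquad b=\lfloor(n-1)/k\rfloor,\qquad P=8dk.$$
For large $n$ we have $b\ge n/(4k)$, and hence $P\le\sqrt b/2$.

Take $k$ disjoint blocks of $b$ variables, with Hamming weights $w_1,\dots,w_k$. Compute the bits $T_{i,\theta}=[w_i\ge\theta]$ by monotone circuits of logarithmic depth [AKS83]. Use constants when $\theta\le0$ or $\theta>b$.

For $0\le j<4k$, let $\Theta_j$ be the set of integers in $[-d,b+d]$ congruent to $2dj$ modulo $P$. Define
$$\mathsf{cell}_j=(T_{i,\theta})_{i\in[k],\,\theta\in\Theta_j},\qquad
\mathsf{flag}_j=\neg\bigvee_{i\in[k],\,\theta\in\Theta_j}\big(T_{i,\theta-d}\wedge\neg T_{i,\theta+d}\big).$$

**Safety.** A node of a monotone circuit is forced whenever it is constant on the subcube; this is the well-known fact that monotone circuits are hazard-free (see [IKL+19]). Indeed, by induction, a node that is 1 at the least point of the subcube is forced to 1, and a node that is 0 at the greatest point is forced to 0.

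Let $S$ have dimension at most $d$, and suppose a bit $T_{i,\theta}$ of $\mathsf{cell}_j$ is unforced. Then $w_i$ takes both values $\theta-1$ and $\theta$ on $S$. It varies by at most $d$, so $\theta-d\le w_i<\theta+d$ throughout $S$. This forces $T_{i,\theta-d}$ to 1 and $T_{i,\theta+d}$ to 0, and hence forces $\mathsf{flag}_j$ to 0. Thus $S$ is safe.

**Goodness.** Each weight switches off exactly one of the $4k$ flags, which gives condition 1.

The distribution of $w_i$ is unimodal, and each value has probability at most $1/\sqrt b$. Consider one residue class modulo $P$. All but at most two of its probabilities are bounded by averages over disjoint windows of length $P$ extending toward the mode. So the class has probability at most $1/P+2/\sqrt b\le2/P$. A given flag is therefore off with probability at most $k\cdot2d\cdot2/P=1/2$.

Finally, the value of $\mathsf{cell}_j$ confines each weight to at most $P$ integers. Each value thus has probability at most $(P/\sqrt b)^k\le2^{-k}$, which is negligible.

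The system is $1/2$-good, and Lemma 3.1 gives Theorem 1.1. ∎

### 3.3 Random Restrictions

We now prove Theorem 1.2. One-way functions play a similar role at subconstant noise rates in pseudorandom codes [GG24].

**Construction.** Let $H$ be the binary entropy function, and set
$$\bar\mu=\max(\mu,1/n),\quad \tau=(\log_2(1/\bar\mu))^{-1/2},\quad \ell=\lfloor\log_2n\rfloor,\quad e=\lfloor\tau\ell\rfloor,\quad r=\lfloor1/H(2\tau)\rfloor.$$
Then $\tau\to0$ and $r\to\infty$, while $r\le\sqrt{\log_2 n}$ for large $n$.

Greedily construct a maximal linear code in $\mathbb F_2^\ell$ with minimum distance greater than $2e$. By maximality, every word is within distance $2e$ of the code. So the code has $Q\le2^{H(2\tau)\ell}$ cosets, and $Q^r\le n$.

Take $r$ disjoint blocks of $\ell$ variables, and let $j$ range over $r$-tuples of cosets. Let $\mathsf{flag}_j$ be the AND of the tests that each block lies in its coset. Let $\mathsf{cell}_j$ list, for each block, the nearest word of its coset, with ties broken in a fixed way.

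Each test and each bit of a cell depends on only $\ell$ variables. Following [Huf57], compute it as the OR of all its implicants. This takes polynomial size and logarithmic depth, and the OR is forced whenever it is constant on the subcube.

**Safety.** Suppose each block has at most $e$ free variables. If some block has no completion in its coset, then $\mathsf{flag}_j$ is forced to 0. Otherwise each block has a completion in its coset, and that word is the unique nearest one to every completion. Then $\mathsf{cell}_j$ is forced.

So a random restriction is unsafe with probability at most
$$r2^\ell\bar\mu^{\tau\ell}=r2^{\ell(1-1/\tau)},$$
which is negligible. A polynomial-time learner therefore sees only safe subcubes, except with negligible probability.

**Goodness.** Exactly one flag is 1 on each input, and each flag is 1 with probability $Q^{-r}\ge1/n$. When a flag is 1, its cell equals the $r\ell$ input bits. Condition 3 thus holds with bound $2^{-r\ell}$. Lemma 3.1 gives Theorem 1.2. ∎

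## 4 Learning Algorithms

### 4.1 Preliminaries

We use the following theorem of Etesami, Mahloujifar and Mahmoody.

**Theorem 4.1** ([EMM20]). *Let $E\subseteq\{0,1\}^n$ have measure at least $\delta$. Given a membership oracle for $E$ and a uniformly random $x$, a randomized algorithm running in time $\mathrm{poly}(n,1/\delta,1/\eta)$ finds, with probability at least $1-\eta$, a point of $E$ within Hamming distance $O(\sqrt{n\log(1/(\delta\eta))})$ of $x$.*

For a point $x$ and a set $Y$, the *signature* of a Boolean function $g$ is $(g(y)\oplus g(x))_{y\in Y}$. The next lemma recovers signatures even when $Y$ is much too large to fit in one query. Its halving argument is the partial identification method of Wigderson and Yehudayoff [WY16].

**Lemma 4.2.** *Suppose the target has size at most $s$, and every point of $Y$ is within distance $\Delta$ of $x$. Let $V(x,Y)$ be the set of signatures of the gates in*
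$$\bigcup_{y',y''\in Y}\mathrm{Ret}\big(\mathrm{span}\{x,y',y''\}\big).$$
*Then $|V(x,Y)|\le s$, and $V(x,Y)$ can be computed in time $\mathrm{poly}(n,s,|Y|)$ using queries of dimension at most $\Delta(\log_2s+3)$.*

*Proof.* The size bound holds because each gate has one signature.

Fix $y',y''$ and put $G=\mathrm{Ret}(\mathrm{span}\{x,y',y''\})$. For $J\subseteq Y$ with $|J|\le\log_2(2s)$, we may query $\mathrm{span}(\{x,y',y''\}\cup J)$. By Lemma 2.2, we can locate the set $G$ in the reply. Evaluating these gates gives the multiset of their signatures projected to $J$.

Order $Y$. We recover the multiset of length-$i$ prefixes of the signatures by induction on $i$. The one-bit extensions of the distinct prefixes of length $i-1$ form a list of at most $2s$ strings, which includes every prefix of length $i$. Initially all their multiplicities are unresolved.

Take the unresolved strings. While more than one remains, choose a coordinate on which they differ and keep those with the less frequent value, breaking ties arbitrarily. This isolates a string $u$ using a set $J$ of at most $\log_2(2s)$ coordinates. Count the gates of $G$ that agree with $u$ on $J$, and subtract the multiplicities of the resolved strings that do so. The result is the multiplicity of $u$.

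Repeat until every string is resolved, and do this for all pairs $y',y''$. ∎

### 4.2 Learning Observable Circuits

The following is the quantitative form of Theorem 1.3.

**Theorem 4.3.** *Let $s\ge2$ and $N=ns/(\beta\epsilon)$. Under constant propagation, $\beta$-observable circuits of size at most $s$ can be learned to error $\epsilon$, with probability $1-O(1/N)$, in time $\mathrm{poly}(N)$. All queries have dimension $O(\sqrt{n\log N}\,\log s)$.*

#### 4.2.1 Construction

Set
$$q=\lceil4\ln N/\beta\rceil,\qquad B=n+1+2s^2q,\qquad \delta=\frac{\beta\epsilon}{64sB^2}.$$
The learner builds one growing circuit. Within it, the learner maintains a *pool* $\mathcal P$ of nodes and a node recognizing an *excluded set* $Z$. Initially, $\mathcal P$ consists of the variables and the constant 0, and $Z$ is empty.

It performs $s$ rounds of the following steps.

1. **Propose.** Let $\mathcal C$ consist of all sixteen binary operations applied to all ordered pairs from $\mathcal P$.

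2. **Merge.** For distinct $c,c'\in\mathcal C$, let $E_{c,c'}=\{z\notin Z:c(z)\ne c'(z)\}$. Estimate the measures of these sets to within $\delta/2$ by sampling. If some estimate is at most $3\delta/2$, add that set $E_{c,c'}$ to $Z$, delete $c'$ from $\mathcal C$, and restart this step.

3. **Select.** Repeat $q$ times:
   - Draw a fresh uniform point $x$.
   - For each pair of distinct $c,c'\in\mathcal C$, use Theorem 4.1 to find a point of $E_{c,c'}$ near $x$. Abort if a search fails. Let $Y$ be the set of points found.
   - Compute $V(x,Y)$, and add to $\mathcal P$ every $c\in\mathcal C$ whose signature lies in it.

Finally, the learner estimates to within $\epsilon/4$ the error of every pool member and of its negation, using dimension-zero queries at random points. It outputs the best one.

#### 4.2.2 Analysis

*Proof of Theorem 4.3.* We bound the resources first, and then prove correctness.

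**Efficiency.** In Step 3, distinct candidates differ somewhere on $Y$. A signature and the value at $x$ determine all values on $Y$, so at most two candidates share a signature. Each repetition therefore adds at most $2s$ nodes to the pool. Hence $|\mathcal P|\le B$ and $|\mathcal C|\le16B^2$ throughout.

There are at most $16sB^2$ deletions in total. So the learner's circuit, including the part recognizing $Z$, has polynomial size. With polynomially many samples, all estimates are accurate except with probability $1/N$. Assume they are. Each deletion adds measure at most $2\delta$ to $Z$, so
$$\Pr[z\in Z]\le32sB^2\delta=\beta\epsilon/2. \tag{1}$$

Each set searched in Step 3 has measure at least $\delta$, and is fixed before $x$ is drawn. Apply Theorem 4.1 with $\eta=1/(Nsq(16B^2)^2)$. Except with probability $1/N$, all searches succeed within distance $\Delta=O(\sqrt{n\log N})$. Lemma 4.2 then gives the stated time and dimension.

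**Correctness.** Call a node of the target *represented* if it agrees with a pool member, or with the negation of one, at every point outside $Z$. Variables and constants are represented. A represented node stays represented, because $\mathcal P$ and $Z$ only grow.

Order the gates topologically. Suppose the first $t-1$ are represented before round $t$, and let $g$ be gate $t$, with inputs $a,b$. We show that round $t$ represents $g$, except with probability $N^{-2}$.

After Step 1, each of $g,a,b,0,1$ agrees outside $Z$ with some candidate. Step 2 preserves this, since a deleted candidate agrees with its partner outside the enlarged $Z$. From now on, consider $Z$ at the end of Step 2.

If $a$ or $b$ is constant outside $Z$, then $g$ agrees there with a constant, with its other input, or with the negation of that input. So $g$ is already represented.

Suppose neither is constant outside $Z$. By observability and (1), a uniform $x$ lies outside $Z$ and makes $g$ pivotal with probability at least $\beta/2$. Some repetition draws such an $x$, except with probability $(1-\beta/2)^q\le N^{-2}$.

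In that repetition, $Y$ contains a point $y'$ separating the candidate for $a$ from the candidate for the constant $a(x)$. Since $y'\notin Z$, we have $a(y')\ne a(x)$. Likewise, some $y''\in Y$ has $b(y'')\ne b(x)$.

Both inputs of $g$ are therefore unforced on $\mathrm{span}\{x,y',y''\}$, and so is $g$. By Lemma 2.1, $g$ is live there, and hence retained. Its signature thus belongs to $V(x,Y)$. The candidate for $g$ has the same signature, because $Y\cup\{x\}$ avoids $Z$. So that candidate enters the pool.

After $s$ rounds the output is represented, with probability $1-O(1/N)$. By (1), some pool member or its negation has error at most $\epsilon/2$. The final selection then has error at most $\epsilon$. ∎

With the parameters of Theorem 1.3, the queries cover a $2^{-n+o(n)}$ fraction of the domain.

### 4.3 Learning General Circuits under Transparent Rules

**Definition 4.1** (Transparent rule). *A node is* active *on $S$ if it has a path to the output on which every node, itself included, is nonconstant on $S$. A simplification rule maps a circuit and a subcube $S$ to a circuit for the restricted function. It is* transparent *if, for every active node $v$, some node of the reply computes $v|_S$ or its negation.*

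Active nodes are live, so constant propagation is transparent.

We now prove Theorem 1.4. The learner first gives names to the gates, following the approach to local list decoding of direct products in [IJKW10]. It then learns short clauses among the named values by Valiant's elimination algorithm [Val84].

Let $N=n^c$, with $c\ge1$ constant, bound $1/\epsilon$ and the number of nodes in the target and in each reply. Assume $n$ is large, and set
$$L=\lceil8c/\kappa\rceil,\qquad T=N^{10L+3},\qquad R=TN^4,\qquad\delta=1/(RTN^4).$$

Take $m=\lfloor n^\kappa\rfloor$ disjoint blocks of $\lfloor n^{1-\kappa}\rfloor$ variables. A *slice* is a subcube that fixes one block. Write $x[i]$ for the slice through $x$ that fixes block $i$. For uniform $x$, these $m$ slices are independent.

**Lemma 4.4.**

*(a) Let $\mathcal B$ contain a $b$ fraction of all slices. For all but a negligible fraction of $x$, the fraction of $i$ with $x[i]\in\mathcal B$ is within $0.01$ of $b$.*

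*(b) A set $E$ of measure at least $\delta$ has relative measure below $\delta/2$ in at most a $32\ln(3/\delta)/m$ fraction of slices.*

*Proof.* Part (a) is Hoeffding's inequality.

For (b), let $\mathcal B$ be the set of those slices, and let $b$ be its density. For $x$ uniform in $E$, the expected fraction of $i$ with $x[i]\in\mathcal B$ is at most $b/2$. So this fraction is at most $3b/4$ on at least a third of $E$. The Chernoff bound for uniform $x$ now gives $\delta/3\le e^{-bm/32}$. ∎

#### 4.3.1 Naming the Gates

Let $\mathcal L(S)$ list the functions computed by nodes of the reply on $S$, their negations, and both constants. It has at most $4N$ entries. A target node $v$ is *visible* on $S$ if $v|_S\in\mathcal L(S)$. It is *common* if it is visible on at least half of all slices.

The learner queries $n$ random slices, called *anchors*. It also draws a set $W$ of $\lceil8\ln N/\delta\rceil$ uniform points. A *name* is a tuple $(\sigma_j,g_j)_{j\le L}$ of anchors $\sigma_j$ and functions $g_j\in\mathcal L(\sigma_j)$. There are at most $(4N^2)^L$ names.

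A function $h\in\mathcal L(S)$ *matches* the name if it passes the following test for every $j$ such that $S$ and $\sigma_j$ fix different blocks: after the points of $W$ are overwritten to lie in $S\cap\sigma_j$, the functions $h$ and $g_j$ agree on all of them.

The name's $i$th *vote* at $z$ is $h(z)$, where $h$ is the first matching entry of $\mathcal L(z[i])$. If no entry matches, no vote is cast.

**Lemma 4.5.** *With probability $1-o(1)$, every common node $v$ has a name $\nu(v)$ with the following property. For all but a $101\delta$ fraction of $z$, at least $0.46m$ votes equal $v(z)$ and at most $0.03m$ differ from it.*

*Proof.* Except with negligible probability, $v$ is visible on at least $L$ anchors. Take the first $L$ of them, and put $g_j=v|_{\sigma_j}$. These anchors are independent and uniform among the slices on which $v$ is visible.

Call $S$ *misleading* if some matching entry differs from $v$ on more than a $\delta$ fraction of $S$. Fix $S$ and an entry $h$ with this much disagreement. View the disagreement as a subset of the whole cube by ignoring the block that $S$ fixes.

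Call an anchor *blind* if it fixes that same block, or if the disagreement has relative measure below $\delta/2$ in it. By Lemma 4.4(b), each chosen anchor is blind with probability at most
$$2\big(1+32\ln(3/\delta)\big)/m\le n^{-\kappa/2}.$$
So all $L$ are blind with probability at most $N^{-4}$. If one is not blind, then $h$ passes its test with probability at most $(1-\delta/2)^{|W|}\le N^{-4}$.

The expected fraction of misleading slices is thus at most $8N^{-3}$. By Markov's inequality and a union bound, with probability $1-o(1)$ this fraction is at most $0.01$ for every common node. Fix such an outcome.

By Lemma 4.4(a), for all but a negligible fraction of $z$, the node $v$ is visible on at least $0.49m$ slices through $z$, and at most $0.02m$ slices through $z$ are misleading. A slice on which $v$ is visible always casts a vote, since $v$ itself matches.

The expected number of wrong votes from non-misleading slices is at most $\delta m$. It exceeds $0.01m$ for at most a $100\delta$ fraction of $z$. The lemma follows. ∎

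On these points $z$, the majority vote equals $v(z)$, even if one vote is omitted.

#### 4.3.2 Construction

Draw $R$ uniform *reference points* $y^1,\dots,y^R$, and query all slices through them. Given $x$ and a block $i$, let $z^{i,r}$ be $y^r$ with block $i$ copied from $x$. Every slice through $z^{i,r}$ except the $i$th has already been queried.

For a name $\nu$ and a bit $b$, define the *feature* $\phi_{\nu,i,b}(x)$ to be 1 if, for every $r$, the majority of the votes of $\nu$ at $z^{i,r}$, omitting the $i$th, equals $b$. Ties count as 0. Features can be evaluated without further queries.

Each point $x$ determines an assignment $A(x)$ to the following Boolean variables:

- the input bits and the features;
- a variable $u_\nu$ for each name, equal to its majority vote at $x$;
- a variable $u_*$, equal to $f(x)$.

There are at most $N^{3L}$ variables, and hence at most $N^{10L}$ clauses with at most three literals.

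Draw $T$ uniform *training points*, and query all slices through them. Let $\Phi$ be the set of these clauses that hold in all $T$ assignments.

On input $x$, the hypothesis sets the input bits and the features, and runs unit propagation on $\Phi$. It outputs the value derived for $u_*$. If there is no such value, or if a conflict arises, it outputs 0.

The learner and the hypothesis run in polynomial time. The queries are non-adaptive, and cover a $\mathrm{poly}(n)\cdot2^{-n^{1-\kappa}}$ fraction of the domain.

#### 4.3.3 Analysis

*Proof of Theorem 1.4.* Fix names as in Lemma 4.5, and write $u_v$ for $u_{\nu(v)}$. Probabilities are over the reference points, the training points and a fresh uniform $x$.

**The learned clauses are sound.** By symmetry, a given clause holds on all training points but fails on $x$ with probability at most $1/(T+1)$. So $A(x)$ satisfies $\Phi$, except with probability $N^{-3}$. In that case, everything derived by unit propagation agrees with $A(x)$.

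**The required clauses are learned.** Let $\Psi$ consist of the clauses expressing the following conditions.

1. For each common variable $v$, the value $u_v$ equals that input bit.
2. For each common gate whose inputs are common, the corresponding $u$-variables obey the gate's operation.
3. For each common node $v$, if $\phi_{\nu(v),i,b}=1$ then $u_v=b$.
4. The value $u_*$ equals that of the output node, negated if the output wire is. The output node is always visible, so it is common.

Except with probability $O(NmR\delta)$, every common node is decoded correctly at $x$ and at all points $z^{i,r}$. Then only a clause of type 3 can fail. Such a failure requires $v(x)$ to differ from all of $v(z^{i,1}),\dots,v(z^{i,R})$.

Given the slice $x[i]$, these $R+1$ points are independent and uniform in it. At most one of their values can differ from all the others, so this event has probability at most $1/(R+1)$. Therefore $A(x)$ violates $\Psi$ with probability
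$$O(NmR\delta+Nm/R)=O\big(1/(TN^2)\big).$$
The same bound holds for each training point. So $\Psi\subseteq\Phi$, except with probability $O(N^{-2})$.

**The output is derived.** Call a node *settled* if it is constant on some slice through $x$. Define the *needed* nodes recursively: the output is needed, and both inputs of a needed, unsettled gate are needed.

Every needed node has a path to the output whose later nodes are all unsettled. On each slice through $x$, it is therefore constant or active, and hence visible. By Lemma 4.4(a), all needed nodes are common, except with negligible probability.

Assume all the good events above. We show, in topological order, that propagation derives $u_v$ for every needed $v$.

- If $v$ is constant on $x[i]$, then $\phi_{\nu(v),i,v(x)}(x)=1$, and a clause of type 3 applies.
- If $v$ is a variable, a clause of type 1 applies.
- Otherwise $v$ is an unsettled gate. Its inputs are needed and already derived, so a clause of type 2 applies.

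A clause of type 4 now derives $u_*=f(x)$. The expected error is thus $O(N^{-2})$. By Markov's inequality, the error is at most $1/N\le\epsilon$ with probability $1-o(1)$. ∎
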